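\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,enumitem,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{proposition}[lemma]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Tr}{Tr}
\allowdisplaybreaks

\title{Sharp Recovery Thresholds for Dynamical System Algorithms of the Ising Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
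Coherent Ising machines, Kerr parametric oscillators and adiabatic simulated bifurcation replace an Ising energy on $n$ spins by a quartic potential with a gain parameter $a$. Liu, Wang, Xiao and Yu proved that, when the gain is large enough, the signs of a global minimum point of the potential solve the Ising problem. We determine how large the gain has to be. For couplings with largest absolute row sum $\rho$ and energy gap $\Delta$, the worst-case threshold is $n\rho^2/(16\Delta)$ up to an additive error $2\rho$. For Sherrington--Kirkpatrick couplings the threshold is $n^{1/2+o(1)}$: with probability tending to one, recovery is exact for all $a\ge \sqrt n\,(\log n)^4$ and fails for all $n^{\delta}\le a\le n^{1/2-\delta}$. The proof for random couplings uses the log-concavity of a deformed matrix ensemble and a reflection symmetry of the walls on which two ground states coexist.
\end{abstract}

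\section{Introduction and main results}

The Ising model began as a model of magnetism and is now also a standard form for combinatorial optimization problems. Without an external field, the problem is
\begin{equation}\label{eq:ising}
\min_{v\in\{-1,1\}^n}\ E(v):=-\frac12 v^\top Sv ,
\end{equation}
where $S=(s_{ij})$ is a real symmetric matrix with zero diagonal. It is NP-hard \cite{Bar}. Several algorithms approach it through a dynamical system and read off the signs of the final state. Among them are the coherent Ising machine (CIM) \cite{Wang}, networks of Kerr-nonlinear parametric oscillators (KPO) \cite{Goto} and the simulated bifurcation (SB) algorithm \cite{GTD}. All three lead to the potential
\begin{equation}\label{eq:U}
U(x)=\sum_{i=1}^n\frac{x_i^4}{4}-\frac a2\,x^\top x-\frac12x^\top Sx,\qquad x\in\R^n .
\end{equation}
We call $a$ the \emph{gain}. In the notation of Liu, Wang, Xiao and Yu \cite{LWXY}, $a=\alpha^2-\beta$. The main theorem of \cite{LWXY} says that the \emph{recovery threshold}
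\[
a_*(S):=\inf\left\{a_0>0\ \middle|\ \begin{array}{l}\text{for all $a>a_0$ and all global minimum points $x$ of $U$,}\\ \text{the vector $\sgn(x)$ minimizes $E$}\end{array}\right\}
\]
is finite for each $S$. It does not say how $a_*(S)$ depends on the size of the problem.

For $S\neq0$, let $\rho=\max_i\sum_j|s_{ij}|$, and let $\Delta$ be the difference between the two smallest distinct values of $E$. The closest quantitative result we know is due to Liu and Xiao \cite[Theorem 2]{LX}. They allow an external field and give an explicit sufficient condition, which they note is not sharp. It requires in particular that $\alpha^2>9n^2\rho^2/(2\Delta)$. In the other direction, unequal amplitudes $|x_i|$ are known to cause errors at moderate gain \cite{Leleu,CSB}.

Our first result gives the worst-case threshold with its exact constant.

\begin{theorem}\label{thm:worst}
Let $S\ne0$ and $a>0$. Every global minimum point $x$ of $U$ has nonzero coordinates and satisfies
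\begin{equation}\label{eq:excess}
E(\sgn(x))-\min E\le\frac{n\rho^2}{16a}\Big(1+\frac\rho a\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:worst}
a_*(S)\le\frac{n\rho^2}{16\Delta}+\rho .
\end{equation}
Conversely, if $n\ge8$ is divisible by $4$ and $0<\Delta\le\rho/8$, there is a matrix $S$ with these parameters such that $a_*(S)\ge n\rho^2/(16\Delta)-2\rho$.
\end{theorem}

The extremal matrices are highly structured, so one should also ask about typical problems. The standard test case for these algorithms is the Sherrington--Kirkpatrick (SK) model \cite{SK}, in which the $s_{ij}$, $i<j$, are independent $N(0,1/n)$ variables. Its quartic landscape has been studied by replica and cavity methods by Yamamura, Mabuchi and Ganguli \cite{YMG} and by Zhou et al.\ \cite{Zhou}. The latter find that at fixed gain the decoded energy stays above the optimum. For the SK model $\rho$ has order $\sqrt n$ and $\Delta=O(1)$. Thus the condition of \cite{LX} asks for $\alpha^2$ of order at least $n^3$, and even \eqref{eq:worst} has order at least $n^2$. Our main result shows that the true exponent is $1/2$.

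\begin{theorem}\label{thm:SK}
Let $S$ be the SK matrix and fix $0<\delta<1/4$. With probability tending to one as $n\to\infty$, both of the following hold.
\begin{enumerate}[label=\roman*)]
\item For every $a\ge\sqrt n\,(\log n)^4$ and every global minimum point $x$ of $U$, the vector $\sgn(x)$ minimizes $E$.
\item For every $a\in[n^\delta,n^{1/2-\delta}]$ and every global minimum point $x$ of $U$, the vector $\sgn(x)$ does not minimize $E$.
\end{enumerate}
In particular, $\log a_*(S)/\log n\to1/2$ in probability.
\end{theorem}

For fixed $\beta$, recovery in the SK model therefore sets in at $\alpha=n^{1/4+o(1)}$. We do not determine the subpolynomial factor. Like the main theorem of \cite{LWXY}, both results concern global minimum points, and not the time a trajectory needs to find one.

We briefly describe the proof of Theorem \ref{thm:SK}. Expanding in $1/a$, as in \cite{Wang,YMG}, one sees that the wells of $U$ are ordered approximately by the Ising energy with couplings $S+S^2/(2a)$. The perturbation is a function of $S$, so results on disorder chaos under independent perturbations \cite{Cha,CHL} do not apply. We replace $S+tS^2$ by a nearby matrix whose law is strongly log-concave and orthogonally invariant. The matrices with a prescribed minimizer form a convex cone, and the minimizer changes when the matrix crosses a wall of this cone. Each wall has a reflection that reverses the crossing velocity. The velocity is therefore centered, and concentration makes it small. For the converse we find a spin with a very small local field, which the unequal amplitudes push to the wrong sign.

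Both directions need estimates on small local fields and low excitations. Their scales are those predicted in the physics literature \cite{PP,LMW,MW}, and we prove the versions that we need. The first step of Lemma \ref{lem:soft} is a form of the stability argument of Palmer and Pond \cite{PP}. Translating the couplings in a direction that favors the minimizer is in the spirit of isolation lemmas \cite{MVV,BV}, and our count of wall crossings follows the idea of Rice's formula.

Section \ref{sec:worst} proves Theorem \ref{thm:worst} and Section \ref{sec:SK} proves Theorem \ref{thm:SK}. In Section \ref{sec:alg} we apply the results to CIM, KPO and SB. The Appendix contains the random matrix computations.

\section{Recovery threshold of the continuous model for arbitrary couplings}\label{sec:worst}

We first bound the rounding error by the variance of the squared amplitudes. We then construct examples in which this variance is essentially as large as possible.

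\subsection{Analysis of the global minimum points}

\begin{lemma}\label{lem:basic}
If $a>0$ and $x$ is a global minimum point of $U$, then $a\le x_i^2\le a+\rho$ for all $i$, and $U(x)=-\frac14\sum_ix_i^4$.
\end{lemma}

\begin{proof}
The critical point equations are
\begin{equation}\label{eq:crit}
x_i^3-ax_i=(Sx)_i .
\end{equation}
Since $\partial_i^2U=3x_i^2-a\ge0$, we have $x_i\ne0$. Reversing the sign of $x_i$ changes $U$ by $2x_i(Sx)_i$, which must be nonnegative. So \eqref{eq:crit} gives $x_i^2\ge a$. At a coordinate of largest modulus it gives $x_i^2\le a+\rho$. Multiplying \eqref{eq:crit} by $x_i$ and summing gives the value of $U(x)$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:excess} and \eqref{eq:worst}]
Put $w=\sgn(x)$, $r_i=|x_i|$, $A_{ij}=w_is_{ij}w_j$ and $u_i=r_i^2-a\in[0,\rho]$. Let $\bar u$ and $\sigma^2$ be the mean and variance of the numbers $u_1,\dots,u_n$. Then $\sigma^2\le\rho^2/4$. By \eqref{eq:crit} and the symmetry of $A$,
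\[
n\bar u=\sum_{i,j}A_{ij}\frac{r_j}{r_i}=-2E(w)+\sum_{i,j}A_{ij}\frac{(r_i-r_j)^2}{2r_ir_j}.
\]
Since $r_i\ge\sqrt a$, the last sum is at most
\[
\frac1{8a^2}\sum_{i,j}|A_{ij}|(u_i-u_j)^2\le\frac1{4a^2}\sum_{i,j}|A_{ij}|\big((u_i-\bar u)^2+(u_j-\bar u)^2\big)\le\frac{n\rho\sigma^2}{2a^2}.
\]
Let $v$ minimize $E$ and put $e=-2E(v)/n$. We have $e\ge0$ because $E$ has mean zero on $\{-1,1\}^n$. The inequality $U(x)\le U(\sqrt{a+e}\,v)$ reads $(a+e)^2\le(a+\bar u)^2+\sigma^2$. Hence $e\le\bar u+\sigma^2/(2a)$, and
\[
E(w)-E(v)\le\frac n2\Big(\frac{\sigma^2}{2a}+\frac{\rho\sigma^2}{2a^2}\Big).
\]
This gives \eqref{eq:excess}. If $a>n\rho^2/(16\Delta)+\rho$, the right side of \eqref{eq:excess} is less than $\Delta(a-\rho)(a+\rho)/a^2<\Delta$. Then $w$ minimizes $E$, which proves \eqref{eq:worst}.
\end{proof}

\subsection{Extremal examples in $\R^{4m}$}

\begin{proof}[Proof of the converse in Theorem \ref{thm:worst}]
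Multiplying $S$ by a positive number multiplies $a_*$, $\rho$ and $\Delta$ by that number. So it suffices to realize the ratio $\Delta/\rho$. Write $n=4m$ and define $\eta$ by $\eta m/(2-\eta)=\Delta/\rho$. Then $\eta m\le1/4$ and $\eta\le1/8$.

Split the indices into four blocks $V_1,\dots,V_4$ of size $m$. Between the pairs of blocks $V_1V_2$, $V_2V_3$, $V_3V_4$ and $V_4V_1$, let all couplings be $(1-\eta)/m$, $1/m$, $-1/m$ and $1/m$ respectively. Inside $V_1$ and inside $V_2$, let all couplings be $(2-\eta)/(m-1)$. The other couplings vanish. The largest absolute row sum is $\rho=4-2\eta$. If $z_j$ denotes the average spin on $V_j$, then
\begin{gather*}
E=-mP(z)-(2-\eta)m+\frac{(2-\eta)m^2}{2(m-1)}\,(2-z_1^2-z_2^2),\\
P(z)=(1-\eta)z_1z_2+z_2z_3-z_3z_4+z_4z_1 .
\end{gather*}
By multilinearity, $P\le2+\eta$ on $[-1,1]^4$. The last term of $E$ is at least $2$ unless $|z_1|=|z_2|=1$. Moreover,
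\[
P(1,-1,z_3,z_4)=\eta-2+(1-z_3)(1+z_4),\qquad P(1,1,z_3,z_4)=2-\eta-(1-z_3)(1-z_4).
\]
Hence the only minimizers are $\pm v$, where $v$ has block values $(1,-1,-1,1)$. Any other configuration with $(z_1,z_2)=(1,-1)$ costs at least $4$ more. So the gap is $\Delta=2\eta m$, and the ratio $\Delta/\rho$ is the prescribed one.

Let $B=n\rho^2/(16\Delta)=\rho^2/(8\eta)>14$ and take $a=B-4$. Since $Sv=2v$, the point $\sqrt{a+2}\,v$ is critical. On the convex set $\{x\mid v_ix_i\ge\sqrt a\text{ for all }i\}$, the Hessian of $U$ is at least $2a-\rho>0$. Thus $U\ge-m(a+2)^2$ on this set. Now let $x'$ have block values $(\sqrt{a+\rho},\sqrt{a+\rho},\sqrt a,\sqrt a)$. Substitution gives
\[
\frac{U(x')}m=-\frac{(a+\rho)^2+a^2}{2}+\big(\sqrt{a+\rho}-\sqrt a\big)^2\le-\Big(a+\frac\rho2\Big)^2-\frac{\rho^2}4\Big(1-\frac1a\Big).
\]
Since $a+\rho/2=a+2-\eta$, we obtain
\[
\frac{U(x')}m+(a+2)^2<2\eta\Big(a+2-B+\frac Ba\Big)=2\eta\Big(\frac B{B-4}-2\Big)<0 .
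\]
By Lemma \ref{lem:basic}, no global minimum point has sign vector $\pm v$. Therefore $a_*(S)\ge B-4\ge B-2\rho$.
\end{proof}

\section{Recovery threshold of the Sherrington--Kirkpatrick model}\label{sec:SK}

Throughout this section $n$ is sufficiently large and
\[
\ell=\log n,\qquad\lm=\log\log n .
\]
The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. We write ``w.h.p.'' for ``with probability tending to one''. For vectors, $|\cdot|$ is the Euclidean norm, and products and powers are taken entrywise. Symmetric matrices carry the inner product $\langle X,Z\rangle=\Tr XZ$. Their Frobenius, operator and trace norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_1$. We write $X^\circ$ for $X$ with its diagonal set to zero, $X_I$ for a principal submatrix, and $D_v$ for the diagonal matrix with diagonal $v$.

\subsection{Reduction to a perturbed Ising model}

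Let $\one_T$ be the indicator vector of a set $T$ of indices, and let $\one=(1,\dots,1)$. For a symmetric matrix $X$ define
\[
h=X^\circ\one,\qquad h_T=\sum_{i\in T}h_i,\qquad q_T=\one_T^\top X^\circ\one_T,\qquad c_T=\one_T^\top X\one_{T^c}=h_T-q_T .
\]
These quantities are linear in $X$, and we display the argument when needed. The numbers $h_i=c_{\{i\}}$ are the \emph{local fields}. With $E_X(u)=-\frac12u^\top Xu$, we have
\[
E_X(\one-2\cdot\one_T)-E_X(\one)=2c_T(X).
\]
Let $\cT$ consist of the nonempty sets with $|T|<n/2$ and the sets with $|T|=n/2$ and $1\notin T$. It lists each nontrivial cut once. Then $\one$ minimizes $E_X$ exactly when $X$ lies in the convex cone
\[
K=\{X\mid c_T(X)\ge0\text{ for all }T\in\cT\}.
\]

For a spin vector $v$, put $A=D_vSD_v$ and $\ep=1/a$. Then $U(\sqrt a\,D_vy)=aV(y)-na^2/4$, where
\[
V(y)=\frac1{4\ep}\sum_i(y_i^2-1)^2-\frac12y^\top Ay .
\]
By Lemma \ref{lem:basic}, a global minimum point $y$ of $V$ satisfies
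\begin{equation}\label{eq:y}
y^3-y=\ep Ay,\qquad |y_i|\ge1\quad\text{for all }i.
\end{equation}

\begin{lemma}\label{lem:reduce}
There is an absolute constant $C_1$ with the following property. Suppose that $\|A\|\le3$, $\|A\one\|_\infty\le\ell$ and $\ep\le n^{-1/2}$. Put $J=A+\frac\ep2A^2$. If
\[
c_T(J)>C_1\ep^2\ell\sqrt{n|T|}\qquad\text{for all }T\in\cT,
\]
then every global minimum point of $V$ has sign vector $\pm\one$.
\end{lemma}

\begin{proof}
Suppose not. Since $V$ is even, there is a global minimum point $y=w+\ep p$ with $w=\sgn(y)=\one-2\cdot\one_T$ and $T\in\cT$. By \eqref{eq:y}, $w_ip_i\ge0$ and $2|p|\le|Ay|\le3(\sqrt n+\ep|p|)$. So $|p|\le2\sqrt n$.

Let $\varphi(s)=|s|^3+\ep s^4/4$ and $R(b)=\sum_i\varphi(b_i)-\frac12b^\top Ab$. For a spin vector $u$ and $b\in\R^n$, expanding $V$ and using $u_ib_i^3\le|b_i|^3$ gives
\begin{equation}\label{eq:expand}
V(u+\ep b)\le E_J(u)+\ep\,|b-\tfrac12Au|^2+\ep^2R(b).
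\end{equation}
Equality holds for $(u,b)=(w,p)$. Put $h=A\one$ and $z=p-\frac12Aw$. From $V(y)\le V(\one+\ep h/2)$ and $c_T(J)\ge0$ we get
\[
|z|^2\le\ep\big(R(h/2)-R(p)\big)\le C\ep\ell n\le C\ell\sqrt n .
\]
Next let $b=h/2+z=p+A\one_T$. Then $|b|\le5\sqrt n$, so $|\varphi'(b_i)|\le8b_i^2$. Also $|b^2|\le\frac12\ell|h|+2|z|^2\le C\ell\sqrt n$. From $V(y)\le V(\one+\ep b)$, \eqref{eq:expand} and the convexity of $\varphi$,
\[
2c_T(J)\le\ep^2\big(R(b)-R(p)\big)\le\ep^2|A\one_T|\big(8|b^2|+\tfrac32|b+p|\big)\le C\ep^2\ell\sqrt{n|T|}.
\]
This contradicts the hypothesis if $C_1$ is large.
\end{proof}

\subsection{Couplings with a prescribed minimizer}

Add to $S$ an independent diagonal with independent $N(0,2/n)$ entries. The resulting matrix $W$ has density proportional to $\exp(-n\|W\|_F^2/4)$. We condition on $\|W\|\le3$, which changes probabilities by $o(1)$. For $0\le t\le n^{-1/2}$, let $\psi_t$ be the inverse of the increasing function $s\mapsto s-ts^2$ on $[-4,4]$. Let $\nu_t$ be the law of $\psi_t(W)$. Its support is the compact convex set $\Omega_t$ of matrices with spectrum in $\psi_t([-3,3])$, and
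\[
\{\|X\|\le11/4\}\subset\Omega_t\subset\{\|X\|\le4\}.
\]
All estimates below are uniform in $t$. The next lemma is proved in the Appendix.

\begin{lemma}\label{lem:ensemble}
The law $\nu_t$ is invariant under orthogonal conjugation. It has a smooth density $e^{-\Phi_t}$ on $\Omega_t$, and $\Phi_t(X)-\frac n8\|X\|_F^2$ is convex. If $X$ and $X+Z$ lie in $\Omega_t$, then
\begin{equation}\label{eq:shift}
\Phi_t(X+Z)-\Phi_t(X)\le\frac n2\langle X,Z\rangle+\frac n4\|Z\|_F^2+Cnt\|Z\|_1\le Cn\|Z\|_1 .
\end{equation}
With $\nu_t$-probability at least $1-n^{-10}$, the following hold with $c_0=1/8$:
\begin{enumerate}[label=(\alph*)]
\item $\|X\|\le5/2$ and $\|X^\circ\|\le5/2$;
\item $\|X_I\|\le C\sqrt{|I|\ell/n}$ for every nonempty $I$;
\item $\max_{u\in\{-1,1\}^I}u^\top X_I^\circ u\ge c_0|I|^{3/2}/\sqrt n$ whenever $|I|\ge\ell^3$.
\end{enumerate}
\end{lemma}

If $X$ has law $\nu_t$, then $E_X$ almost surely has exactly two minimizers $\pm v$. By invariance, $\nu_t(K)=2^{1-n}$, and $D_vXD_v$ has law
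\[
\mu_t:=\nu_t(\,\cdot\mid K).
\]
Thus Theorem \ref{thm:SK} asks whether the global minimum points of $V$ have sign vector $\pm\one$ when $A=X^\circ$ and $X$ has law $\mu_0$. The measure $\mu_t$ is invariant under permutations of the indices. Properties (a)--(c) are invariant under conjugation by $D_v$, so the set $\cG_0$ of matrices in $K$ that satisfy them has $\mu_t(\cG_0)\ge1-n^{-10}$.

We use two classical facts. The first is Gaussian concentration for strongly log-concave measures \cite{BL,Led}. If a probability measure on a convex subset of a Euclidean space has density $e^{-\Phi}$ with $\Phi-\frac n8|\cdot|^2$ convex, then every $L$-Lipschitz function $f$ satisfies
\begin{equation}\label{eq:conc}
\mathbb P(|f-\mathbb Ef|\ge s)\le2\exp\big(-ns^2/(8L^2)\big).
\end{equation}
The second is Pr\'ekopa's theorem \cite{Pre}: a measure $\mu$ with a log-concave density satisfies $\mu(\theta B+(1-\theta)B')\ge\mu(B)^\theta\mu(B')^{1-\theta}$ for convex sets $B,B'$ and $0<\theta<1$. For a convex set $Q$ of positive measure and $b\in[0,\infty)^{\cT}$, put
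\[
\Psi_Q(b)=\mu_t(c_T\ge b_T\text{ for all }T\in\cT\mid Q).
\]
We omit $Q$ when there is no conditioning. The function $\Psi_Q$ is log-concave and $\Psi_Q(0)=1$. Hence
\begin{equation}\label{eq:lc}
\Psi_Q\Big(\sum_j\theta_jb^{j}\Big)\ge\prod_j\Psi_Q(b^{j})^{\theta_j}\qquad\text{if }\theta_j\ge0\text{ and }\sum_j\theta_j\le1 .
\end{equation}

On the \emph{wall} $K_T=K\cap\Omega_t\cap\{c_T=0\}$, let $\sigma_T$ be the measure with density $2^{n-1}e^{-\Phi_t}/\|\nabla c_T\|_F$ with respect to Lebesgue measure on the hyperplane. Its mass $\gamma_T$ depends only on $t$ and $|T|$. For fixed $n$ and continuous $f\ge0$, Fubini's theorem and dominated convergence give
\begin{equation}\label{eq:wall}
\mu_t(c_T<\eta f)=\eta\int f\,d\sigma_T+o(\eta)\qquad\text{as }\eta\downarrow0 .
\end{equation}
Distinct sets $T,T'\in\cT$ give linearly independent functionals, so $\mu_t(c_T<\eta,\,c_{T'}<\eta)=O(\eta^2)$. Therefore $\Psi(\eta b)=1-\eta\sum_Tb_T\gamma_T+o(\eta)$. Letting $\eta\downarrow0$ in $\Psi(b)\le\Psi(\eta b)^{1/\eta}$ yields
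\begin{equation}\label{eq:tangent}
\Psi(b)\le\exp\Big(-\sum_{T\in\cT}b_T\gamma_T\Big).
\end{equation}

We also need entrywise bounds. Let $\cP$ be the smallest class of vector-valued expressions in $X$ that contains $\one$ and is closed under linear combinations, entrywise products and the operation $P\mapsto X^\circ P$.

\begin{lemma}\label{lem:sup}
Under $\mu_0$, w.h.p.\ $\|h\|_\infty\le\ell$. For each fixed $P\in\cP$ there is a constant $C_P$ such that w.h.p.\ $\|P(X)\|_\infty\le\ell^{C_P}$.
\end{lemma}

\begin{proof}
On $\Omega_0$ we have $\|X^\circ\|\le6$. The $h_i$ are $\sqrt n$-Lipschitz, and their common mean lies in $[0,6]$. So \eqref{eq:conc} gives the first claim.

Call a map $K\cap\Omega_0\to\R^n$ \emph{tame} if it commutes with permutations, has entries bounded by $\ell^C$, and is $\ell^C\sqrt n$-Lipschitz, for some $C$. Linear combinations and products of tame maps are tame. If $P$ is tame, then $X^\circ P$ is $\ell^{C'}\sqrt n$-Lipschitz and $|X^\circ P|\le\ell^{C'}\sqrt n$ for some $C'$. Its entries therefore have a common mean of modulus at most $\ell^{C'}$. By \eqref{eq:conc}, w.h.p.\ they are all bounded by $\ell^{C'+1}$. Truncating them at this level gives a tame map. By induction, each $P\in\cP$ agrees w.h.p.\ with a tame map.
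\end{proof}

\subsection{Small local fields and low excitations}

Let $N(y)=\#\{i\mid h_i\le y\}$. In the next lemma it matters that the losses are powers of $\lm$ and not of $\ell$, because they are exponentiated in Lemma \ref{lem:many}.

\begin{lemma}\label{lem:soft}
There is a set $\cG\subset\cG_0$ with $\mu_t(\cG)\ge1-2n^{-10}$ on which
\begin{align}
N(y)&\le\max\{\ell^5,\,C\lm^2ny^2\}&&\text{for all }y>0,\label{eq:count}\\
c_T&\ge\tfrac12h_T-\lm|T|\sqrt{k/n}&&\text{for all $T$ and all }k\ge\max\{\ell^5,|T|\}.\label{eq:cut}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1.} Let $X\in\cG_0$ and $1\le\Lambda\le C\sqrt\ell$. We claim that
\begin{equation}\label{eq:PP}
|I|=m\ge\ell^5\ \text{ and }\ |q_I|\le\Lambda\frac{m^{3/2}}{\sqrt n}\qquad\text{imply}\qquad h_I\ge\frac{c\,m^{3/2}}{\Lambda\sqrt n}.
\end{equation}
Put $k=\lfloor c_0^2m/(4\Lambda^2)\rfloor\ge\ell^3$. For $I'\subset I$ of size $k$, take a maximizer $u$ in (c) and let $T=\{i\in I'\mid u_i=1\}$. Then
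\[
0\le c_T+c_{I'\setminus T}=h_{I'}-\tfrac12\big(q_{I'}+u^\top X_{I'}^\circ u\big).
\]
Averaging over $I'$ gives $2(k/m)h_I+(k/m)^2|q_I|\ge c_0k^{3/2}/\sqrt n$. By the choice of $k$, the second term is at most half of the right side. This proves \eqref{eq:PP}. By (b), we always have $|q_I|\le C\sqrt\ell\,|I|^{3/2}/\sqrt n$. Taking $I=\{i\mid h_i\le y\}$ gives the preliminary bound
\begin{equation}\label{eq:crude}
N(y)\le\ell^5+C\ell ny^2\qquad\text{on }\cG_0 .
\end{equation}

\emph{Step 2.} Let $\cG$ be the set of $X\in\cG_0$ such that, for every $I$,
\begin{equation}\label{eq:G}
|I|=m\ge\ell\ \text{ and }\ h_I\le\ell\frac{m^{3/2}}{\sqrt n}\qquad\text{imply}\qquad|q_I|\le\lm\frac{m^{3/2}}{\sqrt n}.
\end{equation}
By (a), this is automatic if $m\ge9n/\lm^2$. Fix $\ell\le m<9n/\lm^2$ and a sign $s$. For $|I|=m$, let $\cB_I$ be the set of $X\in\cG_0$ for which $I$ violates \eqref{eq:G} and $\sgn q_I=s$. Define
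\[
Z_I=\eta\Big(-s\,\one_I\one_I^\top+\frac{2m}n\big(\one_I\one^\top+\one\one_I^\top\big)\Big),\qquad\eta=\frac{\lm}{100\sqrt{mn}} .
\]
For $T\in\cT$ we have $c_T(Z_I)\ge\eta|T\cap I|\big(-m+\frac{2m}n(n-|T|)\big)\ge0$. Both $\|Z_I\|_1$ and $h_i(Z_I)$ are at most $5\eta m<1/4$. So $\cB_I+Z_I\subset K\cap\Omega_t$. For $X\in\cB_I$, properties (a) and (b) give
\[
\langle X,Z_I\rangle\le\eta\Big(-|q_I|+Cm\sqrt{\ell/n}+10\frac{m^{3/2}}{\sqrt n}\Big)\le-\frac{\lm^2m}{200n}.
\]
By \eqref{eq:shift}, the translation increases the logarithm of the density by at least
\[
\frac{\lm^2m}{400}-\frac{\lm^2m}{1600}-C\lm\sqrt m\ge\frac{\lm^2m}{1000}.
\]

We now bound the number of sets $\cB_I+Z_I$ that contain a given matrix $X'$. If there is one, then $X'$ satisfies \eqref{eq:crude}, because $Z_I$ does not decrease any local field. Each such $I$ has $h_I(X')\le my$, where $y=2\ell\sqrt{m/n}$. By \eqref{eq:crude},
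\[
\sum_ie^{-h_i(X')/y}=\int_0^\infty N(uy)e^{-u}\,du\le\ell^5+C\ell^3m .
\]
So the number of such $I$ is at most
\[
e^m\sum_{|I|=m}e^{-h_I(X')/y}\le\frac{e^m(\ell^5+C\ell^3m)^m}{m!}\le\ell^{5m}=e^{5\lm m}.
\]
Hence $\sum_I\mu_t(\cB_I)\le\exp(5\lm m-\lm^2m/1000)\le e^{-20m}$. Summing over $s$ and $m\ge\ell$ gives $\mu_t(\cG_0\setminus\cG)\le n^{-10}$.

\emph{Step 3.} Let $X\in\cG$, and suppose that $I=\{i\mid h_i\le y\}$ has size $m\ge\ell^5$. Either $h_I>\ell m^{3/2}/\sqrt n$, or \eqref{eq:PP} applies with $\Lambda=\lm$. Since $h_I\le my$, both cases give \eqref{eq:count}.

For \eqref{eq:cut}, recall that $c_T=h_T-q_T$ and $h_T\ge0$. If $|T|<\ell$, then (b) gives $|q_T|\le|T|\sqrt{k/n}$. If $h_T>\ell|T|^{3/2}/\sqrt n$, then (b) gives $|q_T|\le h_T/2$. In the remaining case \eqref{eq:G} applies.
\end{proof}

For $\ell^5\le k\le n$, define $b^{(k)}\in[0,\infty)^{\cT}$ by
\[
b^{(k)}_T=\frac{|T|}{24}\sqrt{\frac kn}\quad\text{if }|T|\le k\text{ and }T\ne\{1\},\qquad b^{(k)}_T=0\quad\text{otherwise.}
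\]

\begin{proposition}\label{prop:barrier}
Let $Q=\{h_1\le x\}$, where $0<x\le\infty$, and suppose that $\mu_t(Q)\ge n^{-2}$. Then
\[
\Psi_Q(b^{(k)})\ge\exp(-\lm^5k)\qquad\text{for }\ell^5\le k\le n .
\]
\end{proposition}

\begin{proof}
Let $\one'$ be the indicator vector of $\{2,\dots,n\}$. Suppose first that $k\le n/\lm^4$, and put $y=\lm\sqrt{k/n}$. Send $X\in Q\cap\cG$ to $X'=X+Z_I$, where now
\[
I=\{i\ne1\mid h_i(X)\le8y\},\qquad Z_I=\frac{12y}n\big(\one_I\one'^\top+\one'\one_I^\top\big).
\]
This leaves $h_1$ unchanged and raises each other local field by an amount in $[0,24y]$. For $T\in\cT$ we have $c_T(Z_I)\ge4y|T\cap I|$. So $X'\in K\cap Q$. For $|T|\le k$ and $T\ne\{1\}$, \eqref{eq:cut} gives
\[
c_T(X')\ge4y\,|T\setminus\{1\}|-y|T|\ge y|T|\ge b_T^{(k)}.
\]
The set $I$ lies in $\{i\mid h_i(X')\le32y\}$. This set has at most $C\lm^4k$ elements, by \eqref{eq:count} applied to $X$. Thus each $X'$ has at most $2^{C\lm^4k}$ preimages. Also $\|Z_I\|_1\le24y\sqrt{|I|/n}\le C\lm^3k/n<1/4$. Hence $X'\in\Omega_t$, and by \eqref{eq:shift} the density falls by a factor of at most $e^{C\lm^3k}$. The map is piecewise a translation and $\mu_t(Q\cap\cG)\ge\mu_t(Q)/2$. The claim follows.

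If $k>n/\lm^4$, translate $Q\cap\cG$ by $Z=\one'\one'^\top/(4n)$ instead. This matrix lies in $K$, and $h_1(Z)=0$. It satisfies $c_T(Z)\ge|T|/24$ for $T\ne\{1\}$, and $\|Z\|_1\le1/4$. The density falls by a factor of at most $e^{Cn}\le e^{C\lm^4k}$.
\end{proof}

\begin{corollary}\label{cor:area}
We have
\begin{equation}\label{eq:area}
\sum_{T\in\cT}\sqrt{|T|}\,\gamma_T\le\ell^3\sqrt n .
\end{equation}
Moreover, under $\mu_t$, w.h.p.
\begin{equation}\label{eq:gap}
c_T\ge\ell^{-3}\sqrt{|T|/n}\qquad\text{for all }T\in\cT .
\end{equation}
\end{corollary}

\begin{proof}
Proposition \ref{prop:barrier} with $x=\infty$, inequality \eqref{eq:tangent} and the equality $\gamma_{\{1\}}=\gamma_{\{2\}}$ give
\[
\sum_{|T|\le k}|T|\gamma_T\le48\lm^5\sqrt{nk}.
\]
Consider the $O(\ell)$ scales $k_j=2^j\ell^5\le n$. Sets with $|T|\le k_0$ contribute at most $48\lm^5\ell^{5/2}\sqrt n$ to \eqref{eq:area}. For $j\ge1$, sets with $k_j/2<|T|\le k_j$ contribute at most $C\lm^5\sqrt n$. This proves \eqref{eq:area}.

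Next apply \eqref{eq:lc} to the vectors $b^{(k_j)}$, with $\theta_0=24\ell^{-3}k_0^{-1/2}$ and $\theta_j=48\ell^{-3}/k_j$ for $j\ge1$. It shows that \eqref{eq:gap} holds for all $T\ne\{1\}$ with probability at least
\[
\exp\Big(-\lm^5\sum_j\theta_jk_j\Big)\ge\exp(-C\lm^5\ell^{-1/2})\longrightarrow1 .
\]
The case $T=\{1\}$ follows by permutation invariance.
\end{proof}

\subsection{Recovery above the threshold}

We now show that the minimizer does not move along the path $\psi_t(X)$.

\begin{proposition}\label{prop:stable}
For $0\le\tau\le n^{-1/2}$, we have $\mu_0(\psi_\tau(X)\notin K)\le C\tau\ell^3\sqrt n$.
\end{proposition}

\begin{proof}
Differentiating $\psi_t-t\psi_t^2=X$ gives $\partial_t\psi_t(X)=G_t(\psi_t(X))$, where
\[
G_t(X)=X^2(\Id-2tX)^{-1}.
\]
The map $G_t$ is $C$-Lipschitz on $\Omega_t$ in the Frobenius norm. So $f_T:=c_T\circ G_t$ is $C\sqrt{n|T|}$-Lipschitz.

Let $w=\one-2\cdot\one_T$. The wall $K_T$ consists of the matrices in $\Omega_t$ for which both $\one$ and $w$ are minimizers. The isometry $X\mapsto D_wXD_w$ exchanges these two minimizers and preserves $\Omega_t$ and $\Phi_t$. It therefore preserves $\sigma_T$. It also commutes with $G_t$ and reverses the sign of $c_T$. Hence $\int f_T\,d\sigma_T=0$. The wall is convex, so \eqref{eq:conc} applies to $\sigma_T/\gamma_T$ whenever $\gamma_T>0$. It gives
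\begin{equation}\label{eq:velocity}
\int|f_T|\,d\sigma_T\le C\sqrt{|T|}\,\gamma_T .
\end{equation}

Let $\pi(t)=\mu_0(\psi_s(X)\notin K\text{ for some }s\in[0,t])$, so that $\pi(0)=0$. A path counted by $\pi(t+\eta)$ but not by $\pi(t)$ lies in $K$ at time $t$, and some $c_T$ becomes negative within a further time $\eta$. Since $\nu_t(K)=\nu_0(K)$, Taylor's formula gives
\[
0\le\pi(t+\eta)-\pi(t)\le\sum_{T\in\cT}\mu_t\big(c_T<\eta|f_T|+C_n\eta^2\big),
\]
where $C_n$ depends only on $n$. For fixed $n$, the densities and supports of the $\mu_t$ are uniformly bounded. So $\pi$ is Lipschitz. By \eqref{eq:wall}, \eqref{eq:velocity} and \eqref{eq:area}, for almost every $t$,
\[
\pi'(t)\le\sum_{T\in\cT}\int|f_T|\,d\sigma_T\le C\ell^3\sqrt n .
\]
Integrating over $[0,\tau]$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SK} i)]
Let $X$ have law $\mu_0$, and put $A=X^\circ$ and $\tau=n^{-1/2}\ell^{-4}$. W.h.p.\ we have $X\in\cG$, $\|h\|_\infty\le\ell$ and $\psi_\tau(X)\in K$, and \eqref{eq:gap} holds. We work on this event.

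Since $\psi_\tau(X)=X+\tau\psi_\tau(X)^2$, property (b) for singletons gives $\|\psi_\tau(X)-A\|\le C\sqrt{\ell/n}$. Hence $\|\psi_\tau(X)^2-A^2\|\le C\sqrt{\ell/n}$. As $c_T(X)=c_T(A)$, we get
\[
c_T(A+\tau A^2)\ge c_T(\psi_\tau(X))-C\tau\sqrt{\ell|T|}\ge-C\ell^{-7/2}\sqrt{|T|/n}.
\]
For any $0<\ep\le\tau$, the matrix $J=A+\frac\ep2A^2$ is a convex combination of $A$ and $A+\tau A^2$, with weight at least $1/2$ on $A$. By \eqref{eq:gap},
\[
c_T(J)\ge\tfrac13\ell^{-3}\sqrt{|T|/n}>C_1\ell^{-7}\sqrt{|T|/n}\ge C_1\ep^2\ell\sqrt{n|T|}.
\]
Lemma \ref{lem:reduce} now applies to all $\ep\le\tau$ at once.
\end{proof}

\subsection{Failure below the threshold}

In this subsection $t=0$ and $\mu=\mu_0$. Fix $0<\delta<1/16$, and put
\[
m=\lfloor n^\delta\rfloor,\qquad x_1=n^{3\delta-1/2}.
\]
We first find many spins with small local field. We then show that the unequal amplitudes destabilize one of them.

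\begin{lemma}\label{lem:many}
W.h.p.\ $N(x_1)\ge m$.
\end{lemma}

\begin{proof}
Let $\kappa$ be the smallest size of a set $T\in\cT$ with $c_T<|T|/\sqrt n$. Put $\kappa=\infty$ if there is no such set.

\smallskip
{\bf Claim.} {\it Let $n^\delta\le k\le n$ and $x=8\lm\sqrt{k/n}$. If $\mu(h_1\le x)\ge k/(n\ell^3)$, then $\mu(\kappa\ge k)\le1/n$.}
\smallskip

To prove the Claim, let $Q=\{h_1\le x\}$. For $j\ge1$ with $k_j:=2^jk\le n$, put
\[
\theta_j=144\,x\sqrt n\,k_j^{-3/2}=C\lm2^{-j/2}/k_j .
\]
Then $\sum_j\theta_j\le1$ and $\sum_j\theta_jk_j\le C\lm$. Also $\theta_jb_T^{(k_j)}\ge3x$ whenever $k_j/2\le|T|<k_j$. By \eqref{eq:lc} and Proposition \ref{prop:barrier}, the set
\[
Q'=Q\cap\cG\cap\{c_T\ge3x\text{ for all }T\in\cT\text{ with }|T|\ge k\}
\]
satisfies
\begin{equation}\label{eq:Q'}
\mu(Q')\ge e^{-C\lm^6}\mu(Q)-2n^{-10}\ge e^{-C'\lm^6}k/n .
\end{equation}

Let $e_i$ denote the $i$th coordinate vector. We move each $X\in Q'$ in the direction
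\[
Z=-\frac1n\big(e_1\one^\top+\one e_1^\top\big)+\frac2{n^2}\one\one^\top .
\]
For $T\in\cT$ we have $c_T(Z)\ge0$ if $1\notin T$, and $c_T(Z)\ge-1$ if $1\in T$. Also $h_1(Z)\le-1/2$. Let $s$ be the largest number with $X+sZ\in K$. Then $0\le s\le2x$, and there is $T\in\cT$ with $c_T(X+sZ)=0$ and $c_T(Z)<0$. Thus $1\in T$ and $c_T(X)\le2x$, which forces $|T|<k$.

We have $\|Z\|_F^2\le C/n$, so $X+sZ\in\Omega_0$, and this point lies on $K_T$. Since $h_1\ge0$, property (a) gives $\langle X,Z\rangle\le C/n$. By \eqref{eq:shift}, the density at $X$ is at most $e^{C\lm^2}$ times the density at $X+sZ$. The map $(X',s)\mapsto X'-sZ$ on $K_T\times[0,2x]$ has Jacobian $|c_T(Z)|/\|\nabla c_T\|_F\le1/\|\nabla c_T\|_F$. Therefore
\[
\mu(Q')\le2xe^{C\lm^2}\sum_{1\in T,\ |T|<k}\gamma_T\le\frac{2xe^{C\lm^2}}n\sum_{|T|<k}|T|\gamma_T ,
\]
where the last step uses that $\gamma_T$ depends only on $|T|$. With \eqref{eq:Q'}, this gives $\sum_{|T|<k}|T|\gamma_T\ge e^{-\lm^7}\sqrt{nk}$. By \eqref{eq:tangent},
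\[
\mu(\kappa\ge k)\le\exp\big(-e^{-\lm^7}\sqrt k\big)\le1/n .
\]
The Claim is proved.

The mean of $h_1$ is at most $6$, so the Claim applies with $k=n$. Thus $\mu(\kappa=\infty)\le1/n$. Next suppose that $\mu(k\le\kappa<2k)\ge\ell^{-2}$ for some $k\in[n^\delta,n]$. On the intersection of this event with $\cG$, \eqref{eq:cut} shows that a set $T$ attaining $\kappa$ has $h_T\le4\lm|T|\sqrt{k/n}$. So at least $k/2$ local fields are at most $x=8\lm\sqrt{k/n}$. By permutation invariance, $\mu(h_1\le x)\ge k/(4n\ell^2)$. The Claim then gives $\mu(\kappa\ge k)\le1/n$, a contradiction. Summing over the $O(\ell)$ scales $k=2^jn^\delta$, we conclude that $\kappa<n^\delta$ w.h.p. By \eqref{eq:cut} again, w.h.p.
\[
\min_ih_i\le4\lm\,n^{(\delta-1)/2}<x_0:=n^{\delta-1/2}.
\]

Finally, choose $m$ disjoint sets of indices, each of size $\lfloor n/m\rfloor$. For each such set $I$, permutation invariance gives $\mu(\min_{i\in I}h_i<x_0)\ge1/(4m)$. By \eqref{eq:lc},
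\[
\mu\big(\min_{i\in I}h_i\ge m^2x_0\big)\le\Big(1-\frac1{4m}\Big)^{m^2}\le e^{-m/4}.
\]
Since $m^2x_0\le x_1$, a union bound over the $m$ sets proves the lemma.
\end{proof}

\begin{proposition}\label{prop:unstable}
Let $\zeta=X^\circ h$. W.h.p.\ there is an index $i$ with $h_i\le3x_1$ and $\zeta_i\le-1$.
\end{proposition}

\begin{proof}
Let $\bar h$ be the mean of the entries of $h$, and put
\[
g=h-\bar h\one,\qquad u=h+\bar h\one,\qquad\omega=|g|^2/n .
\]
For a fixed spin vector $v$, the centered version of $D_vSv$ has squared norm distributed as $\frac{n-2}n\chi^2_{n-1}$. For small $c$, this is below $cn$ with probability at most $4^{-n}$. A union bound over $v$ shows that $\omega\ge c$ w.h.p.\ under $\mu$. On $\cG$ we also have $\omega\le C$.

Let $\cB$ be the set of $X\in\cG$ for which the conclusion fails, although
\[
\omega\ge c,\qquad\|h\|_\infty\le\ell,\qquad\|\zeta\|_\infty\le\ell^C,\qquad N(x_1)\ge m .
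\]
By Lemmas \ref{lem:sup} and \ref{lem:many}, it suffices to show that $\mu(\cB)\to0$. Put $\cB_i=\cB\cap\{h_i\le x_1\}$. Let $\cC_i$ be the event that $j=i$ is the one and only index with $h_j\le2x_1$ and $\zeta_j\le-2$. The events $\cC_i$ are disjoint, and we shall map $\cB_i$ into $\cC_i$.

Define a matrix that depends linearly on $h$ by
\[
Z_i(h)=-\frac1n\big(e_ig^\top+ge_i^\top\big)+\frac2{n^2}\big(u\one^\top+\one u^\top\big).
\]
The entries of $g$ sum to zero, so the first term has cut value $\pm\frac1n\sum_{j\in T}g_j$. If $h\ge0$, then $u_j\ge|g_j|$, and for $T\in\cT$ the second term has cut value at least $\frac1n\sum_{j\in T}u_j$. Hence $Z_i(h)\in K$ for $h\ge0$. For arbitrary $h\in\R^n$, the $j$th local field of $Z_i(h)$ has modulus at most $C(|h_j|+|\bar h|)/n$. So the linear map $M_i:h\mapsto Z_i(h)^\circ\one$ on $\R^n$ has norm at most $C/n$. For an integer $1\le s\le\ell^{C}$, the linear map
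\[
L_{i,s}(X)=X+sZ_i(h(X))
\]
therefore sends $K$ into $K$. By the identity $\det(\Id+BB')=\det(\Id+B'B)$, its determinant is $\det(\Id+sM_i)\ge e^{-Cs}$.

For $X\in\cB_i$ we have $\zeta_i>-1$. Choose $s=\lceil(\zeta_i+3)/\omega\rceil$, which lies between $1$ and a fixed power of $\ell$. Let $X'=L_{i,s}(X)$, and let $h',\zeta'$ be its associated vectors. Since $\|Z_i(h)\|_F^2=(2\omega+o(1))/n$, we have $X'\in\Omega_0$. Moreover $\|h'-h\|_\infty\le Cs\ell/n=o(x_1)$. Using $g^\top h=n\omega$, we find
\[
\zeta'-\zeta=sZ_i(h)^\circ h+(X')^\circ(h'-h)=-s\omega\,e_i+o(1),
\]
where the error is uniform over the entries. Thus $h_i'\le2x_1$ and $\zeta_i'\le-2$. Any other index with $h_j'\le2x_1$ has $h_j\le3x_1$, so $\zeta_j>-1$ and $\zeta_j'>-2$. This proves $X'\in\cC_i$.

It remains to compare the measures. We have $(Xg)_i=\zeta_i-\bar hh_i+X_{ii}g_i=\zeta_i+o(1)$ and $|u^\top X\one|\le Cn$. Also $\zeta_i\ge s\omega-C$. By \eqref{eq:shift} with $t=0$,
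\[
\Phi_0(X)-\Phi_0(X')+\log\det L_{i,s}\ge s(\zeta_i-C)-\tfrac34\omega s^2\ge\tfrac14\omega s^2-Cs\ge-C .
\]
Split $\cB_i$ according to the value of $s$ and change variables on each piece. This gives $\mu(\cB_i)\le\ell^C\mu(\cC_i)$. Consequently $m\,\mu(\cB)\le\sum_i\mu(\cB_i)\le\ell^C$, and $\mu(\cB)\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:SK} ii)]
Let $A=X^\circ$. We show that, w.h.p., there is no $\ep\in[n^{4\delta-1/2},n^{-\delta}]$ for which $V$ has a global minimum point with sign vector $\pm\one$. The theorem then follows on replacing $\delta$ by $\delta/4$.

Suppose there is such a point. Since $V$ is even, \eqref{eq:y} lets us write it as $\one+\ep p$, where $p\ge0$ and
\[
F(p):=2p+3\ep p^2+\ep^2p^3-\ep Ap-h=0 .
\]
In particular,
\begin{equation}\label{eq:necessary}
h_i+\ep(Ap)_i\ge0\qquad\text{for all }i .
\end{equation}
The equation $F=0$ has a formal solution $\sum_{j\ge0}\ep^jP_j$. Its coefficients are determined recursively, with $P_0=h/2$ and all $P_j\in\cP$. Let $d=\lceil1/\delta\rceil$ and $\hat p=\sum_{j<d}\ep^jP_j$. Then $F(\hat p)$ is a polynomial in $\ep$ with coefficients in $\cP$, and it is divisible by $\ep^d$. Apply Lemma \ref{lem:sup} to the finitely many coefficients involved. W.h.p., for all $\ep\le n^{-\delta}$,
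\[
\|\hat p\|_\infty\le\ell^C,\qquad\|F(\hat p)\|_\infty\le\ell^C/n,\qquad\|A\hat p-\tfrac12\zeta\|_\infty\le\ell^Cn^{-\delta}.
\]
Both $p$ and $\hat p$ lie in the convex set where all entries are at least $-1/(6\ep)$. On this set the Jacobian matrix of $F$ is symmetric and at least $1-\ep\|A\|\ge1/2$. So $|p-\hat p|\le2|F(\hat p)|=o(1)$. It follows that $\|Ap-\frac12\zeta\|_\infty=o(1)$, uniformly in $\ep$. For the index given by Proposition \ref{prop:unstable},
\[
h_i+\ep(Ap)_i\le3n^{3\delta-1/2}-\ep/4<0 .
\]
This contradicts \eqref{eq:necessary}.
\end{proof}

\section{Thresholds of some dynamical system algorithms}\label{sec:alg}

We now use the reduction of \cite[Section 3]{LWXY}. Let $\chi,\beta,\xi>0$ be the nonlinearity, the detuning and the coupling strength. Let $p$ be the pump, regarded as a parameter. The KPO and SB Hamiltonians are
\begin{align*}
H_k(x,y)&=\sum_i\Big(\frac\chi4(x_i^2+y_i^2)^2+\frac{\beta-p}2x_i^2+\frac{\beta+p}2y_i^2\Big)-\frac\xi2\big(x^\top Sx+y^\top Sy\big),\\
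H_s(x,y)&=\frac\beta2|y|^2+H_k(x,0).
\end{align*}
The CIM of \cite{Wang} is the gradient descent flow of $H_k$ with $\chi=\beta=1$.

\begin{proposition}
Put $a=(p-\beta)/\xi$, and let $(x,y)$ denote any global minimum point of $H_k$ or of $H_s$.
\begin{enumerate}[label=\roman*)]
\item If $S\neq0$ and $a>n\rho^2/(16\Delta)+\rho$, then $\sgn(x)$ solves \eqref{eq:ising}.
\item For SK couplings and fixed $0<\delta<1/4$, w.h.p.\ $\sgn(x)$ solves \eqref{eq:ising} for all $a\ge\sqrt n(\log n)^4$, and for no $a\in[n^\delta,n^{1/2-\delta}]$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $a>\|S\|$ in the first case, and w.h.p.\ in the second. So $(\beta+p)\Id-\xi S$ is positive definite. Both Hamiltonians therefore exceed $H_k(x,0)$ when $y\ne0$, and a global minimum point has $y=0$. Since $H_k(\sqrt{\xi/\chi}\,x,0)=(\xi^2/\chi)U(x)$, Theorems \ref{thm:worst} and \ref{thm:SK} apply.
\end{proof}

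\appendix
\section*{Appendix}
\section{Some random matrix computations}

\begin{proof}[Proof of Lemma \ref{lem:ensemble}]
Orthogonal invariance is inherited from $W$. The bijection $X\mapsto X-tX^2$ from $\Omega_t$ to $\Omega_0$ has derivative $\mathcal L_X:Z\mapsto Z-t(XZ+ZX)$. Hence
\[
\Phi_t(X)=\frac n4\Tr(X-tX^2)^2-\log\det\mathcal L_X+\text{const}.
\]
The operator $\mathcal L_X$ is self-adjoint, positive definite and affine in $X$. So $-\log\det\mathcal L_X$ is convex. The function $(s-ts^2)^2-s^2/2$ is convex on $[-4,4]$, and $X\mapsto\Tr f(X)$ is convex whenever $f$ is. This proves the convexity claim.

If $z_1,\dots,z_n$ are the eigenvalues of $X$, then $\det\mathcal L_X=\prod_{i\le j}(1-t(z_i+z_j))$. Thus $\nabla\Phi_t(X)$ is diagonal in an eigenbasis of $X$, with entries $nz_i/2+O(nt)$. So $\|\nabla\Phi_t(X)-\frac n2X\|\le Cnt$. Integrating along the segment from $X$ to $X+Z$ gives \eqref{eq:shift}.

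Since $\|\psi_t(W)-W\|\le16/\sqrt n$, it suffices to prove (a)--(c), with better constants, for the unconditioned matrix $W$. We use two standard bounds. First, $\|W\|\le9/4$ with probability at least $1-2e^{-cn}$ \cite[Theorem II.11]{DS}. Second, consider a matrix with at most $k$ rows and columns whose entries are centered, uniformly sub-Gaussian, and independent (up to symmetry, if the matrix is symmetric). Its norm is at most $C(\sqrt k+s)$ with probability at least $1-4e^{-s^2}$ \cite[Section 4.4]{Ver}. Apply the second bound to $\sqrt n\,W_I$ with $s^2=12|I|\ell$, and sum over $I$. This gives (b) with failure probability $O(n^{-11})$. The first bound and (b) for singletons then give (a).

For (c), fix $I$ of size $k\ge\ell^3$. Split it into sets $P$ and $P'$, where $r=|P|$ is a power of two and $k/4<r\le k/2$. Let $u^1,\dots,u^r\in\{-1,1\}^P$ be the rows of a Hadamard matrix. By orthogonality, the entries of the vectors $g^j=S_{P'P}u^j$ are independent $N(0,r/n)$ variables. Extend $u^j$ to $P'$ by $\sgn(g^j)$. Let $M$ be the matrix with columns $\sgn(g^j)$, and put $\Sigma=MM^\top/r$. Since $\Tr S_P=0$,
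\[
\frac1r\sum_{j=1}^r(u^j)^\top S_Iu^j=\frac2r\sum_{j=1}^r\sum_{i\in P'}|g_i^j|+\langle S_{P'},\Sigma\rangle .
\]
By Gaussian concentration, the first term is at least $|P'|\sqrt{r/n}\ge k^{3/2}/(4\sqrt n)$, except with probability $e^{-ck^2}$. The matrix $M$ consists of independent signs, so $\|M\|^2\le Ck\ell$ except with probability $4n^{-12k}$. In that case $\|\Sigma\|_F^2\le\|\Sigma\|\Tr\Sigma\le Ck\ell$. Given $M$, the second term is a centered Gaussian variable of variance at most $2\|\Sigma\|_F^2/n$. Its modulus is therefore at most $Ck\ell/\sqrt n=o(k^{3/2}/\sqrt n)$, except with probability $n^{-12k}$. So some $u^j$ has $(u^j)^\top S_Iu^j\ge k^{3/2}/(5\sqrt n)$. A union bound over the at most $n^k$ sets of each size $k$ completes the proof.
\end{proof}

\end{document}
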